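\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Penalty Imposed by Ablation on Nonlinear Models,\\ and When None Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input dropout, cutout and random erasing train a model on inputs from which random parts have been removed. Liu, Najmi and Sundararajan~\cite{LNS} proved that, in linear regression, replacing random features by their means amounts to least squares with a \emph{Contribution Covariance Penalty}. They observed a similar trend in deep networks. We determine how far their theorem extends, for every class of models that is closed under scaling and shifting the output. First, we prove that the equivalence holds for all such classes if one predicts with a rescaled average of the model over ablations. For independent ablations, the exact penalty is the Contribution Covariance Penalty plus two nonnegative terms that vanish on linear models.

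Second, we characterize when the trained model itself is a penalized least squares fit on every dataset. For continuous models, this happens if and only if all models in the class are affine. It happens up to an intercept if and only if all of them are additive. In particular, no penalty reproduces mean ablation for fully connected ReLU networks, and for wide networks the error of every penalty can grow like the square root of the number of features. We also give the corresponding results for inverted dropout.
\end{abstract}

\section{Motivation and Related Work}

A common way to enlarge a training set is to remove random parts of each input and keep the label. Input dropout~\cite{dropout}, cutout~\cite{cutout} and random erasing~\cite{erasing} all work this way. Following~\cite{LNS}, we call this \emph{ablated data augmentation}.

For linear models its effect is well understood. Additive input noise gives Tikhonov regularization~\cite{Bishop}, and dropout gives a weighted L2 penalty~\cite{dropout,WWL}. Theorem~1 of~\cite{LNS} shows that independent mean ablation gives the Contribution Covariance Penalty (CCP), which charges for features whose contributions cancel. Theorem~2 of that paper shows that inverted dropout gives a Modified L2 Penalty. Later work treats general augmentations of linear models~\cite{BML,LKDM} and of random feature models~\cite{MDH}.

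Less is known about neural networks. Wager, Wang and Liang~\cite{WWL} asked whether the dropout regularizer has a tractable or interpretable form there. Exact formulas exist when the output is linear in the mask, as with dropout on the last hidden layer~\cite{ABMS}. Otherwise the usual tool is a Taylor approximation~\cite{Dao,WKM,mixup}. Dropout is also known to suppress feature interactions~\cite{LXC,Zhang}. The experiments of~\cite{LNS} suggest that the CCP remains relevant when contributions are replaced by Integrated Gradients~\cite{IG}, while those of~\cite{RTHK} find that a fitted L2 penalty explains little of the effect of dropout. \emph{For which models, then, is ablation equivalent to a penalty? And what takes the place of the linear theorem for the others?}

The closest negative result is due to Helmbold and Long~\cite{HL}. They show that, in deep ReLU networks, the dropout objective minus the ordinary loss depends on the labels. This does not decide the question. The same difference depends on the labels for mean ablated linear regression, where a penalty with the same minimizers nevertheless exists~\cite{LNS}. To rule out all penalties, one has to compare minimizers.

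\subsection{Our Results}

\begin{itemize}
\item We extend the main theorem of~\cite{LNS} from linear models to arbitrary model classes, and from independent to correlated masks (Theorem~\ref{thm:mean}). The penalized predictor is the \emph{averaged model}, which equals the trained model in the linear case. Theorem~\ref{thm:drop} treats inverted dropout.

\item Our main result is a characterization (Theorem~\ref{thm:char}). Without averaging, mean ablation is equivalent to a penalty exactly for classes of affine models, and up to an intercept exactly for classes of additive models. Neither the class nor the penalty is assumed to be convex, smooth or finite-dimensional. For inverted dropout, the smooth models that admit a penalty are the multilinear polynomials (Theorem~\ref{thm:chardrop}).

\item We show that the failure is large for ReLU networks (Theorem~\ref{thm:gap}), and that averaging is the only linear remedy (Theorem~\ref{thm:unique}). For non-additive regression on analytic features, the failure occurs on almost every large dataset (Theorem~\ref{thm:generic}).
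\end{itemize}

Several of our tools are borrowed. Theorems~\ref{thm:mean} and~\ref{thm:drop} combine the bias--variance decomposition, as used in~\cite{BML,LKDM,Dao}, with the biased Fourier expansion on the cube~\cite{OD}. Our rescaling resembles the test-time correction for mixup in~\cite{mixup}. Lemma~\ref{lem:sym} is a form of the classical monotonicity and symmetry test for proximity operators~\cite{Rock,GN}. One step in Theorem~\ref{thm:char} is Bony's argument for flow-invariant sets~\cite{Bony}. We prove everything we use.

\section{Effect of Ablated Data Augmentation on General Models}

The data consist of a design $X$ with rows $x_1,\dots,x_n\in\R^k$ and mean $\mu$, and labels $y\in\R^n$. For a function $g$ we write $g(X)=(g(x_i))_{i\le n}$. A bar, $\var$ and $\cov$ denote the mean, variance and covariance over the rows, with divisor $n$. A vector is \emph{centered} if its mean is zero.

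A \emph{model class} is a nonempty set $\F$ of functions $\R^k\to\R$ such that $af+b\in\F$ whenever $f\in\F$ and $a,b\in\R$. Every architecture that ends in a linear layer with a bias defines a model class.

\subsection{Ablated Data Augmentation}

Fix $0<\lambda<1$ and let $p=1-\lambda$. A \emph{mask} is a random vector $m\in\{0,1\}^k$ with $\Pr(m_j=1)=p$ and $\Pr(m_j=m_l=1)>0$ for all $j,l$. Examples are independent masks, patch masks, and cutout with a small, uniformly placed window that wraps around the image. An input $x$ is replaced by
\[
\tilde x=\mu+m\odot(x-\mu)\quad\text{(\textbf{mean ablation})},\qquad
\tilde x=m\odot x/p\quad\text{(\textbf{inverted dropout})}.
\]
For inverted dropout we always take the $m_j$ to be independent.

Features $j$ and $l$ belong to the same \emph{block} if $m_j=m_l$ almost surely. A function is \emph{additive} if it is a sum of functions of single blocks. For independent masks, these are the usual additive models $\sum_j g_j(x_j)$.

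The augmented dataset $D_N^\lambda$ consists of $N$ rows drawn with replacement, each ablated with a fresh mask. Let $\hat f_N\in\F$ have mean squared error on $D_N^\lambda$ within $o(1)$ of the infimum. Define
\[
L(f)=\sum_i\E\big(y_i-f(\tilde x_i)\big)^2,\qquad
Tf(x)=\E f(\tilde x),\qquad
W(f)=\sum_i\Var f(\tilde x_i).
\]
Almost surely $L(\hat f_N)\to\inf_\F L$ (Appendix~\ref{app:limit}). The bias--variance decomposition gives
\begin{equation}\label{eq:bv}
L(f)=|y-Tf(X)|^2+W(f).
\end{equation}

\subsection{The Averaged Model and Its Penalty}

Under mean ablation, $T$ shrinks the slopes of a linear model by the factor $p$. The \emph{averaged model} $Af$ undoes this shrinkage. We define it, and its penalty, by
\begin{equation}\label{eq:AP}
Af=\overline{Tf}+\frac{Tf-\overline{Tf}}{p},\qquad
P(f)=\frac{W(f)}{p\lambda}-n\var(Af).
\end{equation}
Neither depends on the labels. If $f$ is affine then $Af=f$.

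To interpret $P$ we use occlusion attributions. Let $\Delta_jg(x)$ be $g(x)$ minus the value of $g$ after feature $j$ is set to its baseline. The baseline is $\mu_j$ for mean ablation and $0$ for inverted dropout. For a set $S$ of features, $\Delta_S=\prod_{j\in S}\Delta_j$ measures their interaction.

\subsection{Equivalence to a Penalty}\label{sec:equiv}

A \emph{penalty} is any function $\Omega:\F\to(-\infty,\infty]$. It may depend on $X$ and on the ablation scheme, but not on $y$. Penalties on weights are covered by taking the infimum over all weights that compute $f$. Write
\[
J_\Omega(f)=|y-f(X)|^2+\Omega(f).
\]
Minimizers need not exist for networks. We therefore define a \emph{fit} of an objective with finite infimum to be any limit of $f_t(X)$ along a minimizing sequence $(f_t)$. Fits of $L$ are \emph{ablated fits}, and fits of $J_\Omega$ are \emph{penalized fits}.

Ablation is \emph{equivalent to a penalty} at $X$ if there is an $\Omega$ such that, for every $y$, every ablated fit is a penalized fit. It is equivalent \emph{up to an intercept} if every ablated fit differs from a penalized fit by a multiple of $\one$. These conditions ask only for agreement on the training inputs, which makes their failure a stronger statement.

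\begin{lemma}[Symmetry of Penalized Fits]\label{lem:sym}
Fix $X$ and $\Omega$.
\begin{enumerate}
\item[(i)] If $v^t$ is a penalized fit for labels $y^t$, where $1\le t\le r$ and $y^{r+1}=y^1$, then $\sum_t\ip{v^t}{y^{t+1}-y^t}\le0$.
\item[(ii)] If $sv+tv'$ is a penalized fit for $sy+ty'$ for all $(s,t)$ in a nonempty open subset of $\R^2$, then $\ip{v}{y'}=\ip{v'}{y}$.
\end{enumerate}
For centered labels, both statements hold for penalized fits shifted by arbitrary multiples of $\one$. They also hold if $f(X)$ is replaced throughout by any prediction vector that is determined by $f$ and $X$.
\end{lemma}

\begin{proof}
Let $\Psi(y)=\sup_f\{\ip{y}{f(X)}-\frac12|f(X)|^2-\frac12\Omega(f)\}$. Suppose $v$ is a penalized fit for $y$. Then $\Psi(y)$ is finite, and the sequence that defines $v$ approaches this supremum. Using the same sequence at $y'$ gives $\Psi(y')\ge\Psi(y)+\ip{v}{y'-y}$. Summing around the cycle proves (i).

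For (ii), take a disc in the open set. Apply (i) to regular polygons inscribed in its boundary, in both orientations, and let the number of vertices grow. By Green's theorem,
\[
0=\oint\ip{sv+tv'}{y\,ds+y'\,dt}=\text{area}\cdot\big(\ip{v}{y'}-\ip{v'}{y}\big).
\]
Multiples of $\one$ are orthogonal to centered labels, so they do not affect these sums. No property of the map $f\mapsto f(X)$ was used.
\end{proof}

\subsection{Formal Results}

\begin{theorem}[Mean Ablation as Regularization of the Averaged Model]\label{thm:mean}
For any model class, dataset and mask, let $J(f)=|y-Af(X)|^2+\lambda P(f)$. Then for all $f\in\F$,
\begin{equation}\label{eq:excess}
p\,\big(J(f)-\inf_\F J\big)\le L(f)-\inf_\F L\le J(f)-\inf_\F J .
\end{equation}
Hence $L$ and $J$ have the same minimizers and minimizing sequences, and $J(\hat f_N)\to\inf_\F J$ almost surely. For independent masks, with $h=Af$ and $a_j=\Delta_jh$,
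\begin{equation}\label{eq:pen}
P(f)=\underbrace{n\Big(\sum_j\var(a_j)-\var(h)\Big)}_{\text{contribution covariance}}
+\underbrace{n\sum_j\bar a_j^{\,2}}_{\text{mean contribution}}
+\underbrace{\sum_{|S|\ge2}\Big(\frac\lambda p\Big)^{|S|-1}|\Delta_Sh(X)|^2}_{\text{interaction}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $h=Af$ and $I(f)=n(\bar y-\bar h)^2$. Since $\bar h=\overline{Tf}$ and $Tf-ph$ is constant, \eqref{eq:bv} gives $L(f)=I(f)+n\var(y-ph)+W(f)$. Expanding both sides shows that
\[
\var(y-ph)=\lambda\var(y)+p\var(y-h)-p\lambda\var(h).
\]
With $J_0(f)=n\var(y-h)+\lambda P(f)$, we obtain
\[
L=\lambda n\var(y)+I+pJ_0,\qquad J=I+J_0 .
\]
Adding a constant to $f$ leaves $J_0$ unchanged and can make $I$ zero. So $\inf J_0$ is finite because $L\ge0$, and
\begin{equation}\label{eq:split}
L-\inf L=I+p\,(J_0-\inf J_0),\qquad J-\inf J=I+(J_0-\inf J_0).
\end{equation}
This proves \eqref{eq:excess}. Convergence follows from Appendix~\ref{app:limit}.

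For independent masks, Appendix~\ref{app:var} shows that
\begin{equation}\label{eq:var}
W(f)=\sum_{S\ne\emptyset}(\lambda/p)^{|S|}\,|\Delta_STf(X)|^2 .
\end{equation}
Substitute $\Delta_STf=p\,\Delta_Sh$ and $|a_j(X)|^2=n\var(a_j)+n\bar a_j^2$, and use \eqref{eq:AP}, to get \eqref{eq:pen}.
\end{proof}

Inverted dropout needs no rescaling. A polynomial is \emph{multilinear} if it has degree at most one in each feature.

\begin{theorem}[Inverted Dropout as Regularization of the Mask Average]\label{thm:drop}
For inverted dropout and any function $f$,
\[
L(f)=|y-Tf(X)|^2+\sum_{S\neq\emptyset}(\lambda/p)^{|S|}\,|\Delta_STf(X)|^2 .
\]
If $f$ is multilinear, then $Tf=f$ and $\Delta_Sf(x)=\partial_Sf(x)\prod_{j\in S}x_j$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:var} proves \eqref{eq:var} for both schemes, so the identity follows from \eqref{eq:bv}. The variables $m_j/p$ are independent with mean one, so $T$ fixes every multilinear monomial. On such monomials $\Delta_j=x_j\partial_j$.
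\end{proof}

We now ask when the averaging can be omitted.

\begin{theorem}[When Mean Ablation Is a Penalty]\label{thm:char}
Fix any model class $\F$ and any mask.
\begin{enumerate}
\item[(a)] Mean ablation is equivalent to a penalty up to an intercept at every design if and only if every $f\in\F$ is additive. If some $f\in\F$ is not additive, equivalence fails at a design with at most seven rows.
\item[(b)] Suppose the members of $\F$ are continuous. Mean ablation is equivalent to a penalty at every design if and only if every $f\in\F$ is affine.
\end{enumerate}
In the positive cases one may take $\Omega=\lambda P$.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Write an additive $f$ as $f(\mu)+\sum_Ba_B$, where $a_B$ depends only on block $B$ and vanishes at $\mu$. Then $Tf=f(\mu)+p\sum_Ba_B$. So $Af-f$ is a constant, and this constant does not change when we add a constant to $f$. On an additive class, $A$ is therefore a bijection of $\F$, with $P(Af)=P(f)$ and $J(f)=J_{\lambda P}(Af)$. By Theorem~\ref{thm:mean}, $(f_t)$ is minimizing for $L$ if and only if $(Af_t)$ is minimizing for $J_{\lambda P}$. If also $f_t(X)\to v$, then $Af_t(X)\to v+(\bar y-\bar v)\one$, because $I(f_t)\to0$ by \eqref{eq:split}. On an affine class $Af_t=f_t$, and no shift is needed.

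\medskip\noindent
\textbf{Necessity in (a).} Let $f\in\F$ be non-additive. We build a small design on which ablated training is a nearest-point problem. If a penalty existed, the class would have to allow the interaction part of $f$ to vary separately from its additive part. This in turn will contradict Lemma~\ref{lem:sym}.

\smallskip\noindent
\emph{Step 1: the design.} There are features $j,l$ in different blocks, a point $\mu$, and $\alpha,\beta\ne0$ such that, with $z^*=\mu+\alpha e_j+\beta e_l$,
\begin{equation}\label{eq:mixed}
f(z^*)-f(\mu+\alpha e_j)-f(\mu+\beta e_l)+f(\mu)\ne0 .
\end{equation}
Otherwise the effect of changing a feature would not depend on the features outside its block, and telescoping would show that $f$ is additive. By \eqref{eq:mixed}, $f$ is not constant on the four corners of this rectangle. So some corner where $f$ is largest has a neighbor where $f$ is smaller. Rename that corner $\mu$, changing the signs of $\alpha,\beta$ as needed. Then \eqref{eq:mixed} still holds, and
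\begin{equation}\label{eq:corner}
f(\mu+\alpha e_j)+f(\mu+\beta e_l)-2f(\mu)\ne0 .
\end{equation}
For $n\ge6$, let $X$ consist of the six points
\[
Z=\{\mu,\ \ \mu+\alpha e_j,\ \ \mu+\beta e_l,\ \ z^*,\ \ \mu-2\alpha e_j,\ \ \mu-2\beta e_l\}
\]
and $n-6$ further copies of $\mu$. Its mean is $\mu$, and ablation maps $Z$ into $Z$. Let $q=\Pr(m_j=m_l=1)$. We have $0<q<p$ because $j$ and $l$ lie in different blocks.

Every function on $Z$ splits as $u=u(\mu)+u_1+u_2$. Here $u_2$ vanishes off $z^*$, and $u_2(z^*)$ is the mixed difference of $u$ as in \eqref{eq:mixed}. Thus $u_1(\mu)=0$ and $u_1(z^*)=u_1(\mu+\alpha e_j)+u_1(\mu+\beta e_l)$. Evaluating at the six points gives
\[
Tu_1=p\,u_1,\qquad Tu_2=q\,u_2 .
\]
So $T$ is invertible on the space $\mathcal U$ of functions on $Z$ modulo constants. Put $M=T^{-1}$. By \eqref{eq:mixed} and \eqref{eq:corner}, both $f_1(z^*)$ and $f_2(z^*)$ are nonzero.

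\smallskip\noindent
\emph{Step 2: training is projection.} Let $\tilde x$ be the ablation of a uniformly random row. It takes every value in $Z$ with positive probability. Hence $[u,w]=n\Cov(u(\tilde x),w(\tilde x))$ is an inner product on $\mathcal U$, with norm $\|\cdot\|$. Every point of $Z$ is a row of $X$, so we can choose labels $y_w$, linear in $w\in\mathcal U$, such that
\begin{equation}\label{eq:labels}
\ip{y_w}{u(X)}=[w,Mu]\qquad\text{for all }u:Z\to\R .
\end{equation}
Taking $u=1$ shows that $y_w$ is centered. With these labels,
\[
L(u)=|y_w|^2-2\ip{y_w}{Tu(X)}+n\,\E u(\tilde x)^2
=\text{const}+\|u-w\|^2+n\big(\E u(\tilde x)\big)^2 .
\]
The last term can be made zero by adding a constant to $u$. Let $C$ be the closure of the image of $\F$ in $\mathcal U$. It is closed under scalar multiplication. If $u$ is a nearest point of $C$ to $w$, the last display shows that $u(X)$ is an ablated fit for $y_w$, up to a multiple of $\one$.

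Suppose that ablation is equivalent to a penalty up to an intercept at $X$. Then Lemma~\ref{lem:sym} applies to all these pairs $(y_w,u(X))$.

\smallskip\noindent
\emph{Step 3: an orthogonality relation.} Let $u$ be a nearest point of $C$ to $w$, and let $\nu=w-u$. By the triangle inequality, $u$ is also nearest to $u+\theta\nu$ for $0<\theta<1$. By scaling, $su$ is nearest to $su+t\nu$ whenever $0<t<s$. Apply Lemma~\ref{lem:sym}(ii) with $(y,v)=(y_u,u(X))$ and $(y',v')=(y_\nu,0)$. It gives $\ip{u(X)}{y_\nu}=0$, that is,
\begin{equation}\label{eq:normal}
[\nu,Mu]=0 .
\end{equation}

\smallskip\noindent
\emph{Step 4: $C$ contains a sector.} Let $w(\tau)=e^{\tau M}f$ and $g(\tau)=\operatorname{dist}(w(\tau),C)^2$. The function $g$ is locally Lipschitz and $g(0)=0$. Fix a $\tau$ at which $g$ is differentiable, let $u\in C$ be nearest to $w(\tau)$, and let $\nu=w(\tau)-u$. We have $g(\tau')\le\|w(\tau')-u\|^2$ for all $\tau'$, with equality at $\tau'=\tau$. The two sides therefore have the same derivative there. By \eqref{eq:normal},
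\[
g'(\tau)=2[\nu,Mw(\tau)]=2[\nu,M\nu]\le2\|M\|\,g(\tau).
\]
This holds for almost every $\tau$, so Gr\"onwall's inequality gives $g(\tau)=0$ for $\tau\ge0$. In other words, $e^{\tau/p}f_1+e^{\tau/q}f_2\in C$ for $\tau\ge0$. Since $q<p$, scaling shows that $sf_1+tf_2\in C$ whenever $0<s<t$.

\smallskip\noindent
\emph{Step 5: the contradiction.} Each point of this sector is its own nearest point. Lemma~\ref{lem:sym}(ii) gives $\ip{f_1(X)}{y_{f_2}}=\ip{f_2(X)}{y_{f_1}}$. By \eqref{eq:labels} this reads $[f_1,f_2]/p=[f_1,f_2]/q$, so $[f_1,f_2]=0$.

On the other hand, $\Pr(\tilde x=z^*)=q/n$ and $\E f_1(\tilde x)=\frac pn\sum_{z\in Z}f_1(z)$. Hence
\[
[f_1,f_2]=q\,f_2(z^*)\Big(f_1(z^*)-\frac pn\sum_{z\in Z}f_1(z)\Big).
\]
The functions $f_1,f_2$ do not depend on $n$, and both are nonzero at $z^*$. So this expression vanishes for at most one $n$. Equivalence therefore fails for $n=6$ or for $n=7$.

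\medskip\noindent
\textbf{Necessity in (b).} By (a), every $f\in\F$ is additive. Take any $\mu$ and any $\xi\ne0$ supported on one block, and let $X$ have rows $\mu,\mu+\xi,\mu-\xi$. Subtract a constant from $f$ so that $f(\mu)=0$, and set
\[
\sigma=f(\mu+\xi)+f(\mu-\xi),\qquad y=\big(-\lambda\sigma,\ f(\mu+\xi),\ f(\mu-\xi)\big).
\]
In the augmented data, the conditional mean of the label is $f(\mu\pm\xi)$ at $\mu\pm\xi$. At $\mu$ it is $(-\lambda\sigma+\lambda\sigma)/(1+2\lambda)=0$. So for labels $sy+t\one$, the model $sf+t$ minimizes $L$ over all functions. Lemma~\ref{lem:sym}(ii) gives $\ip{f(X)}{\one}=\ip{\one}{y}$, or $\sigma=(1-\lambda)\sigma$. Thus $\sigma=0$. Each block component of $f$ therefore preserves midpoints, and by continuity it is affine.
\end{proof}

The answer for inverted dropout is different.

\begin{theorem}[When Inverted Dropout Is a Penalty]\label{thm:chardrop}
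Inverted dropout is equivalent to a penalty at every design if and only if $Tf=f$ for every $f\in\F$. A $k$ times continuously differentiable function satisfies $Tf=f$ if and only if it is a multilinear polynomial.
\end{theorem}

\begin{proof}
Both ``if'' statements follow from Theorem~\ref{thm:drop}.

Assume equivalence, and fix $f\in\F$ and $x\in\R^k$. Let $X$ be any design whose set of rows is $Z=\{m\odot x:m\in\{0,1\}^k\}$. The ablation $\tilde x$ of a random row lies in $Z/p$. The linear map $u|_{Z/p}\mapsto Tu|_Z$ is triangular when points are ordered by the size of their support, and its diagonal entries are powers of $p$. So it is invertible, and there are labels $y$ with
\[
\ip{y}{Tu(X)}=n\,\E[f(\tilde x)u(\tilde x)]\qquad\text{for all }u .
\]
For labels $sy+t\one$ we get $L(u)=\text{const}+n\,\E(u(\tilde x)-sf(\tilde x)-t)^2$, which is minimized by $sf+t$. Lemma~\ref{lem:sym}(ii), followed by the last display with $u=1$, gives
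\[
\sum_if(x_i)=\ip{y}{\one}=\sum_iTf(x_i).
\]
Subtracting this identity for two designs that differ by one extra copy of $x$ gives $f(x)=Tf(x)$.

Now let $f$ be $C^k$ with $Tf=f$, and let $x$ be supported on $S$. The operator $\Delta_S$ annihilates $x\mapsto f(m\odot x/p)$ unless $m$ keeps all of $S$. Hence $\Delta_Sf(x)=p^{|S|}\Delta_Sf(x/p)$. Iterating gives
\[
\Delta_Sf(x)=\lim_{r\to\infty}p^{-r|S|}\Delta_Sf(p^rx)=\partial_Sf(0)\prod_{j\in S}x_j .
\]
For general $x$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero. Inclusion--exclusion gives $f(x)=\sum_S\Delta_Sf(x_S)$, so $f$ is multilinear.
\end{proof}

The designs above have entries equal to the baseline, as happens when missing values are imputed by the mean. Some such feature is unavoidable in a statement about all classes. Suppose masks are independent, $\F$ interpolates arbitrary values on finite sets, and no row is an ablated copy of another. Then the ablated fit is $y$, and $\Omega=0$ works. For polynomial regression or analytic random features, however, failure is the typical case.

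\begin{theorem}[Failure at Almost Every Design]\label{thm:generic}
Let masks be independent. Let $\F$ be a finite-dimensional linear space of real-analytic functions that contains the constants and a non-additive function. For all large $n$ and Lebesgue-almost every $X\in\R^{n\times k}$, mean ablation is not equivalent to a penalty at $X$, even up to an intercept.
\end{theorem}

The proof is in Appendix~\ref{app:generic}.

\begin{remark}[Interpreting the penalty]\label{re:interp}
\leavevmode
\begin{itemize}
\item For $f=\beta_0+\beta^Tx$ we have $h=f$ and $a_j=\beta_j(x_j-\mu_j)$. The last two terms of \eqref{eq:pen} vanish, and the first is the CCP, $-n\sum_{j\ne l}\cov(\beta_jx_j,\beta_lx_l)$. If no feature is constant, $J$ is a strictly convex quadratic in the coefficients, so $\hat f_N$ converges to its minimizer. This is Theorem~1 of~\cite{LNS}.

\item For additive models and a general mask, let $\rho_{BB'}$ be the correlation between the masks of two blocks. Then $\Var f(\tilde x)=p\lambda\sum_{B,B'}\rho_{BB'}a_B(x)a_{B'}(x)$, so
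\[
P(f)=-n\sum_{B\ne B'}(1-\rho_{BB'})\cov(a_B,a_{B'})+n\sum_{B,B'}\rho_{BB'}\,\bar a_B\bar a_{B'} .
\]
Cutout thus charges less for cancellation between nearby pixels than between distant ones.

\item The sum in \eqref{eq:pen} has exponentially many terms, but $Tf$ and $W$ in \eqref{eq:AP} can be estimated by sampling masks.
\end{itemize}
\end{remark}

\begin{remark}[Comparing the two schemes]
\leavevmode
\begin{itemize}
\item On linear models, the penalty in Theorem~\ref{thm:drop} is $\frac{n\lambda}{p}\sum_j(\var(x_j)+\mu_j^2)\beta_j^2$, a multiple of the Modified L2 Penalty of~\cite{LNS}.

\item On centered data the two schemes differ only by the factor $1/p$. Yet on the class of multilinear polynomials with $k\ge2$, inverted dropout is always a penalty and independent mean ablation is not.

\item The condition $Tf=f$ is the \emph{expectation-linearity} of~\cite{Ma}, applied to input dropout. Theorem~\ref{thm:chardrop} shows that it is necessary as well as sufficient.
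\end{itemize}
\end{remark}

\section{Consequences for Neural Networks}

\subsection{From Non-Existence to a Lower Bound}

Suppose there are at least two blocks. A fully connected ReLU network with at least one hidden layer, of any width, can compute the non-additive function $\max(x_j+x_l,0)$, where $j$ and $l$ lie in different blocks. By Theorem~\ref{thm:char}, no penalty reproduces mean ablation for that architecture on all datasets. This includes the CCP with any attribution method. The same conclusion holds for inverted dropout by Theorem~\ref{thm:chardrop}: at $(x_j,x_l)=(1,-1)$ this function has $f=0$ and $Tf=\lambda$.

For wider networks, penalties cannot even approximate ablation uniformly.

\begin{theorem}[No Approximate Penalty]\label{thm:gap}
Consider independent mean ablation with $k\ge2$. Let $\F$ contain all ReLU networks with one hidden layer of $2k$ units. There is a design with $2k+2$ rows with the following property. For every penalty and every
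\[
\varepsilon<\frac{\lambda\sqrt k}{2(1+\lambda)},
\]
there are centered labels with $|y|=1$ whose ablated fit is unique and lies farther than $\varepsilon$ from every penalized fit, even after a change of intercept.
\end{theorem}

\begin{proof}
Let $\omega=(1,\dots,1)\in\R^k$. Take the rows $\pm\omega$ and $\pm(\omega-e_j)$ for $j\le k$, so that $\mu=0$. Give them the labels $\pm\alpha$ and $\pm\beta$ respectively.

Consider $z\in\{0,1\}^k$ with $r\ge1$ ones. It arises from $\omega$ with probability $p^r\lambda^{k-r}$. It arises from each of $k-r$ rows $\omega-e_j$ with probability $p^r\lambda^{k-r-1}$. So the conditional mean of the label at $\pm z$ is
\[
\pm\frac{\lambda\alpha+(k-r)\beta}{\lambda+k-r},
\]
and at the origin it is $0$. This is a function of the coordinate sum, which lies in $\{-k,\dots,k\}$. Its piecewise linear interpolant $f^*$ is a network with $2k$ hidden units. Moreover $L(f)-L(f^*)=\sum_i\E(f-f^*)^2(\tilde x_i)\ge p^k|f(X)-f^*(X)|^2$. So $f^*(X)$ is the unique ablated fit.

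Let $u$ and $u'$ be the label vectors given by $(\alpha,\beta)=(1/\sqrt2,0)$ and $(0,1/\sqrt{2k})$. They are centered and orthonormal. Taking $r=k$ and $r=k-1$ above, the ablated fit for $y=su+tu'$ is
\[
v(y)=su+\Big(\gamma s+\frac t{1+\lambda}\Big)u',\qquad \gamma=\frac{\lambda\sqrt k}{1+\lambda}.
\]
Counterclockwise around $s^2+t^2=1$, we have $\oint\ip{v(y)}{dy}=\pi\gamma$.

Suppose every $y$ on this circle had a shifted penalized fit within $\varepsilon$ of $v(y)$. For each inscribed regular polygon, Lemma~\ref{lem:sym}(i) would give
\[
\sum_i\ip{v(y^i)}{y^{i+1}-y^i}\le\varepsilon\sum_i|y^{i+1}-y^i|\le2\pi\varepsilon .
\]
In the limit $\pi\gamma\le2\pi\varepsilon$, contrary to the choice of $\varepsilon$.
\end{proof}

The ablated fits on this circle have norm at most $1+\gamma$. For large $k$, the unavoidable error is therefore of the same order as the fits themselves.

\subsection{From the Trained Model to the Averaged Model}

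Theorem~\ref{thm:mean} restores the equivalence by changing how predictions are read from the trained network. No other linear rule does so.

\begin{theorem}[Averaging Is Forced]\label{thm:unique}
Consider mean ablation, and suppose the vectors $x_i-\mu$ span a space of dimension at least two. Let $\mathcal V$ be a linear space of functions that contains the affine ones, such as all ReLU networks. Let $R:\mathcal V\to\R^n$ be linear, with $Rf=f(X)$ for affine $f$. Suppose every model class $\F\subseteq\mathcal V$ has a penalty $\Omega$ such that, for all $y$, each minimizer of $L$ minimizes $|y-Rf|^2+\Omega(f)$ with finite value. Then $Rf=Af(X)$ for all $f\in\mathcal V$.
\end{theorem}

\begin{proof}
For $f\in\mathcal V$ let $c=\overline{Tf}$, $Gf=Tf(X)-c\one$ and $Df=Rf-Af(X)$. Suppose $Gf\ne0$. By \eqref{eq:bv}, the minimizer of $L$ over $\{af+b\}$ is
\[
f_y=\bar y+\frac{\ip{y}{Gf}}{|Gf|^2+W(f)}\,(f-c).
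\]
The linear map $y\mapsto Rf_y$ is symmetric by Lemma~\ref{lem:sym}(ii). So $Rf-c\one$ is a multiple of $Gf$. Since $Af(X)-c\one=Gf/p$, the vector $Df$ is also a multiple of $Gf$.

Now take any $f\in\mathcal V$. For linear $\ell$ we have $Df=D(f+\ell)$, so $Df$ is a multiple of every nonzero vector $Gf+G\ell$. As $\ell$ varies, $Gf+G\ell$ ranges over an affine space of dimension at least two. That space contains two linearly independent vectors, so $Df=0$.
\end{proof}

\section{A Worked Example}

In the experiments of~\cite{LNS}, the CCP computed from Integrated Gradients falls as $\lambda$ grows. This trend is not a general law. Take the rows $(1,1)$, $(-1,-1)$, $(0,0)$ with labels $1,1,0$, and use independent mean ablation.

\subsection{Two Architectures}

\textbf{Additive ReLU networks.} With two units per feature, each contribution can take arbitrary values at $\pm1$. By symmetry and strict convexity, every optimal model agrees with $b+\beta(|x_1|+|x_2|)$ on the augmented data, for some $b$ and $\beta$. Here
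\[
L=b^2+2(1-b-2p\beta)^2+4p\lambda\beta^2,
\]
which is minimized at $\beta=1/(2+\lambda)$. Integrated Gradients returns the contributions $\beta|x_j|$. So the CCP equals $-\frac43\beta^2$, which strictly \emph{increases} with $\lambda$. The mean contribution term in \eqref{eq:pen} is $\frac83\beta^2$. The full penalty is $P=\frac43\beta^2$, which decreases.

\medskip\noindent
\textbf{Fully connected ReLU networks.} Let $\delta=1/(1+2\lambda^2)$. The conditional mean of the label is $1-\delta$ at the origin and $1$ at every other augmented input. The network $1-\delta+\delta\min(|x_1+x_2|,1)$ attains it with four hidden units. So for width at least four, any attributions that sum to $f(x)-f(0)$ satisfy $(a_1+a_2)(X)=(\delta,\delta,0)$ at every optimum. Then
\[
\mathrm{CCP}=-6\cov(a_1,a_2)=\tfrac32\big(\var(a_1-a_2)-\var(a_1+a_2)\big)\ge-\delta^2/3 .
\]
Equality holds for Integrated Gradients on the displayed network. The smallest CCP among optimal networks thus strictly increases with $\lambda$.

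\subsection{Takeaways}

The extra terms in \eqref{eq:pen} can outweigh the CCP and reverse its trend. For additive classes with independent masks, the quantity that is guaranteed not to rise is $P$. In that case $P$ does not depend on $\lambda$. If $f$ and $f'$ minimize $J_{\lambda P}$ and $J_{\lambda'P}$, adding the two optimality inequalities gives $(\lambda'-\lambda)(P(f')-P(f))\le0$. By the proof of Theorem~\ref{thm:char}, the minimizers of $L$ differ from these only by constants, which do not affect $P$.

\section{Conclusion}

In linear regression the trained model and the averaged model coincide, so the theorem of~\cite{LNS} can be read as a statement about either. As a statement about the averaged model, it extends to every model class with an exact penalty. As a statement about the trained model, it extends to additive models up to an intercept, and to no other class. Like the original theorem, our results concern squared loss and global optima. They do not cover cross-entropy or the bias of a particular optimizer.

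\section{Broader Impact}

This work analyzes existing training procedures. Its practical message is that replacing ablation by an explicit penalty can substantially change the predictions of a model with interactions, so such a replacement should be validated as a new method.

\appendix

\section{Asymptotics of the augmented dataset}\label{app:limit}

Only finitely many pairs (row, mask) have positive probability. Let $\varepsilon_N$ be the largest relative deviation of their frequencies in $D_N^\lambda$ from their probabilities. By the strong law, $\varepsilon_N\to0$ almost surely. Let $L_N$ be $n$ times the mean squared error on $D_N^\lambda$. Squared errors are nonnegative, so
\[
(1-\varepsilon_N)L(f)\le L_N(f)\le(1+\varepsilon_N)L(f)\qquad\text{for all }f .
\]
Hence $(1-\varepsilon_N)L(\hat f_N)\le(1+\varepsilon_N)\inf_\F L+o(1)$, and $L(\hat f_N)\to\inf_\F L$.

\section{Variance under independent masks}\label{app:var}

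Fix $x$ and either ablation scheme. Let $V$ be the multilinear polynomial with $V(m)=f(\tilde x)$ on $\{0,1\}^k$, and let $\mathbf p=(p,\dots,p)$. By independence, $Tf(x)=V(\mathbf p)$. Setting features of $x$ to their baselines has the same effect as setting the corresponding arguments of $V$ to zero. Since $V$ is affine in each argument,
\[
\Delta_STf(x)=p^{|S|}\,\partial_SV(\mathbf p).
\]
Taylor's formula is exact for $V$:
\[
V(m)=\sum_S\partial_SV(\mathbf p)\prod_{j\in S}(m_j-p).
\]
The products are orthogonal and have second moments $(p\lambda)^{|S|}$. Therefore
\[
\Var f(\tilde x)=\sum_{S\ne\emptyset}(p\lambda)^{|S|}\big(\partial_SV(\mathbf p)\big)^2
=\sum_{S\ne\emptyset}(\lambda/p)^{|S|}\big(\Delta_STf(x)\big)^2 .
\]
Summing over the rows gives \eqref{eq:var}.

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

On the linear space $\F$, minimizing $L$ is a linear least squares problem. If $f^*$ is a minimizer, then $L(f)-L(f^*)\ge p^k|f(X)-f^*(X)|^2$. So the ablated fit is unique, has the form $H_Xy$ for a matrix $H_X$, and is the limit along every minimizing sequence.

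Call $X$ \emph{symmetric} if $\ip{H_Xy}{y'}=\ip{H_Xy'}{y}$ for all centered $y,y'$. By Lemma~\ref{lem:sym}(ii), equivalence up to an intercept at $X$ implies that $X$ is symmetric. The proof of Theorem~\ref{thm:char}(a) used equivalence only to obtain the conclusion of Lemma~\ref{lem:sym}(ii) for ablated fits with centered labels. That conclusion holds at any symmetric design. The proof therefore yields a design $X_0$ that is not symmetric. Let it have $n_0$ rows and mean $\mu$, and fix centered $y,y'$ that witness the asymmetry.

We first obtain such a design for every large $n$. Since $\F$ is finite-dimensional, there is a finite set $U$ on which no nonzero member of $\F$ vanishes identically. Enlarge $U$ so that it is invariant under reflection in $\mu$. Let $X_n$ consist of $U$, of $r=\lfloor(n-|U|)/n_0\rfloor$ copies of $X_0$, and of fewer than $n_0$ further copies of $\mu$, for a total of $n$ rows. Its mean is $\mu$. Extend $y,y'$ to centered vectors $y_n,y_n'$ by repeating them on the copies of $X_0$ and using zero elsewhere.

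For labels $y_n$ on $X_n$, the objective divided by $r$ equals the objective for $(X_0,y)$ plus a nonnegative term. That term is $O(1/r)$ for each fixed $f$. So the minimizers for $X_n$ form a minimizing sequence for $(X_0,y)$, and
\[
\ip{H_{X_n}y_n}{y_n'}/r\to\ip{H_{X_0}y}{y'} .
\]
The same holds with $y$ and $y'$ exchanged. Thus $X_n$ is not symmetric for all large $n$.

Fix such an $n$. Let $\varphi$ be a vector of basis functions of $\F$, and let $\Gamma(X)=\sum_i\E\,\varphi(\tilde x_i)\varphi(\tilde x_i)^T$. This matrix is invertible at $X_n$, because $X_n$ contains $U$. Wherever it is invertible, $H_X=\varphi(X)\,\Gamma(X)^{-1}\,(T\varphi)(X)^T$. For each mask, $\tilde x_i$ is linear in $X$. Hence both
\[
\det\Gamma(X)\qquad\text{and}\qquad\det\Gamma(X)\,\big(\ip{H_Xy_n}{y_n'}-\ip{H_Xy_n'}{y_n}\big)
\]
are real-analytic on $\R^{n\times k}$, the second when written with the adjugate of $\Gamma$. Both are nonzero at $X_n$, so both are nonzero almost everywhere. Almost every design is therefore not symmetric. \qed

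\end{document}
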